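# Standard Errors for a Single Large Network with Latent Positions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference on network moments in the sparse strategic formation model of Leung and Moon, when one network is observed and node positions are not. For the average degree of the entire network, we show that no confidence interval is both asymptotically valid and of length $O_p(n^{-1/2})$ throughout their model. In particular, the variance in their central limit theorem has no consistent estimator. For averages over the giant component, we construct a standard error from the network alone, by smoothing successively at path distances $2,4,8,\dots$. We assume stabilization, a Hölder continuous type distribution on a cube of dimension at least two, local uniqueness of the giant component, and a nondegenerate variance. The resulting interval has length of order $n^{-1/2}$. Its limiting coverage is exact when the number of nodes is Poisson and at least nominal when that number is fixed. The estimand is a population mean if types are spatially homogeneous, and an average of position-specific means otherwise.

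## 1 Introduction

Empirical descriptions of social networks rest on a few averages, such as mean degree and clustering. These are usually computed from a single network whose links are dependent for two reasons: similar agents tend to link, and the value of a link depends on which other links exist. Comparing such averages with a theory, or with each other, requires a standard error that accounts for both.

Leung and Moon (2019), henceforth LM, prove a central limit theorem (CLT) for these averages in a model with both features. The limiting variance is unknown, and the tests they propose for a single network converge more slowly than $\sqrt n$. They leave open whether the variance can be estimated or the distribution resampled (their §5.2 and §7). The problem is hardest when the positions that generate homophily are latent, since the researcher then does not know which nodes are close. Subsampling nodes does not help directly, because a subnetwork of an equilibrium is not the equilibrium that its members would form on their own.

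We give two answers for this case. The first is negative. Under LM's assumptions, a confidence interval for expected degree that is computed from the adjacency matrix and is valid in every model cannot have length $O_p(n^{-1/2})$ in every model (Theorem 1). This remains true when the giant component contains all but an arbitrarily small share of the nodes. The obstacle is dependence between small components, which leaves no trace in the data.

The second answer, our main result, is that $\sqrt n$ inference is possible for averages over the giant component (Theorem 2). The standard error has a closed form. It does not use the positions, their dimension or density, the payoffs, or the equilibrium selection mechanism. We need stabilization, which follows from LM's primitive conditions, and a Hölder continuous type distribution on a cube. We also need large connected sets in the same region to be joined within that region. We verify this last condition when the density of nodes is high enough.

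The technical difficulty is that any weights built from path distances depend on the same links as the statistic. The resulting bias can be as large as the variance being estimated. We remove it by spreading each node's statistic over the network in steps of increasing length, preserving the total at each step. Each step reduces the quantities on which the errors of later steps act. As a result, a rough concentration bound for path distances suffices in every dimension.

Theorem 2 has two limitations. When the number of nodes is fixed rather than Poisson, the interval may be conservative. When the type distribution varies over space, the estimand is the average, over members of the giant component, of the mean at each member's position.

Several literatures address related problems. Song (2016) and Leung (2022) give tests that need no knowledge of the dependence structure, at a cost in rate. Bhattacharyya and Bickel (2015) and Green and Shalizi (2022) resample subnetwork counts in models without strategic interactions. Leung (2019), Kojevnikov, Marmer and Song (2021), Leung (2023), and Sasaki and Zheng (2026) develop HAC and cluster-robust methods for outcomes on a network. Spatial versions of these methods require positions. To our knowledge, the versions based on path distance concern statistics centered conditionally on the network or its determinants, which excludes moments of the network itself. Gao and Li (2026) obtain finite-sample confidence sets for payoff parameters under arbitrary selection, with observed covariates and no latent positions.

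Section 2 presents the model. Section 3 treats moments of the entire network and §4 those of the giant component. Section 5 concludes, and the appendices contain the proofs.

We write $\ell(i,j)$ for path distance and $G$ for the largest component. The $K$-neighborhood of $i$ is $\{j:\ell(i,j)\le K\}$. The symbol $|\cdot|$ denotes the maximum norm of a vector, the cardinality of a finite set, or the length of an interval. We let $B(u,s)=\{v:|u-v|\le s\}$ and $\square_v=v+[0,1)^d$. Positive constants $c$ and $C$ may change from line to line.

## 2 Model

There are $N$ nodes. Either $N=n$ (the *fixed-size model*) or $N\sim\text{Poisson}(n)$ independently of all else (the *Poisson model*). Nodes have i.i.d. types $(X_i,Z_i)$, where the position $X_i$ lies in $[0,1]^d$ and $d\ge2$. Pairs have i.i.d. shocks $\zeta_{ij}$, independent of types. For a constant $\kappa>0$, let $r_n=(\kappa/n)^{1/d}$. The scaled positions $x_i=X_i/r_n$ lie in $W_n=[0,1/r_n]^d$.

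As in LM, the network is pairwise stable:
$$A_{ij}=\mathbf 1\{V(\delta_{ij},S_{ij},Z_i,Z_j,\zeta_{ij})>0\}.$$
Here $\delta_{ij}$ is the distance between $x_i$ and $x_j$ in some norm, and $S_{ij}$ is a statistic of the network. A selection mechanism $\lambda$ assigns an equilibrium to every finite collection of scaled positions, attributes and shocks, which we call *primitives*. It is equivariant under relabeling and invariant under translations of the scaled positions.

We use two networks defined by LM. The network $\Pi$ of *robust* links contains the pairs with $\inf_sV>0$, and $M$ contains those with $\sup_sV>0$. Thus $\Pi\subseteq A\subseteq M$.

**Assumption 1 (Types).** The density $f$ of $X_i$ is bounded away from zero and infinity on $[0,1]^d$. The measures $\nu_x=f(x)\,\mathbf P(Z_i\in\cdot\mid X_i=x)$ are Hölder continuous in $x$ in total variation, with some exponent $\beta>0$.

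### 2.1 Stabilization and the Giant Component

Let $\mathcal N_i(b)$ be the set of neighbors that $\lambda$ assigns to $i$ when all nodes outside $B(x_i,b)$ are removed from the model. Call $i$ *$b$-stable* if $\mathcal N_i(b)$ is its set of neighbors in $A$. The links of a $b$-stable node have length at most $b$.

**Assumption 2 (Stabilization).** There are $C,\eta,n_0>0$ such that, for all $n\ge n_0$ and $b\ge1$, a node of any type added to the Poisson model is $b$-stable with probability at least $1-C\exp(-b^\eta)$.

Call $i$ *$s$-reaching* if its component contains a node $j$ with $|x_i-x_j|\ge s$. For $u\in W_n$, let $\mathcal U(u,s)$ be the event that

1. $B(u,s)$ contains an $s$-reaching node, and
2. any two $s$-reaching nodes in $B(u,3s)$ are joined by a path inside $B(u,5s)$.

Let $p(s)$ be the supremum of the probability that $\mathcal U(u,s)$ fails in the Poisson model, over $u\in W_n$ and $n\ge n_0$ with $1/r_n\ge10s$.

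**Assumption 3 (Local Uniqueness).** $\liminf_{s\to\infty}p(s)=0$.

This is the usual local description of supercritical percolation (Penrose and Pisztora, 1996). No rate is required. The next result gives primitive conditions for both assumptions.

**Proposition 1.** *Maintain Assumption 1.*

*(a) LM's Assumptions 1–3 and 7–9 imply Assumption 2. These include subcritical interactions and decentralized selection.*

*(b) Suppose that, conditional on any types, $\mathbf P(\Pi_{ij}=1)\ge p_0>0$ when $\delta_{ij}\le\delta_0$, where $\delta_0>0$, and that $\mathbf P(M_{ij}=1)\le Ce^{-c\delta_{ij}}$. Then Assumption 3 holds for all $\kappa\ge\kappa_0$. The threshold depends only on these constants, $d$, the norm, and the bounds on $f$.*

*Proof.* See Appendix A. ∎

**Example 1.** LM's leading specification is
$$V=\theta_1+\theta_2\max_kA_{ik}A_{jk}-\theta_3\delta_{ij}^2+\zeta_{ij},$$
with $\theta_3>0$, normal shocks, uniform positions on the square, and best-response dynamics started from $\Pi$. Part (b) gives a single $\kappa_0$ for all $\theta_2\in[0,1]$. For any $\kappa\ge\kappa_0$, LM's subcriticality condition holds when $\theta_2$ is small enough, and Assumptions 1–3 then hold.

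### 2.2 Network Moments

**Assumption 4 (Node Statistics).** For some $K$, the observed scalar $\psi_i$ is a fixed, label-invariant function of the subnetwork on the $K$-neighborhood of $i$, rooted at $i$, and of the attributes $Z_j$ of its members. Its absolute value is bounded by a polynomial in the size of that neighborhood.

This covers degree, local clustering, and counts of connected subnetworks containing $i$.

## 3 Moments of the Entire Network

LM's CLT concerns $n^{-1}\sum_i\psi_i$ in the fixed-size model. We show that it cannot in general be turned into a $\sqrt n$ procedure based on $A$.

**Theorem 1.** *Fix $d\ge2$ and $\varepsilon\in(0,1)$. Let $N=n$ and let $\psi_i$ be the degree of $i$. There is a family $\mathcal M$ of models with the following properties.*

*(a) Each model satisfies LM's Assumptions 1–9 and our Assumptions 1–4. In each, $\liminf n^{-1}\mathrm{Var}(\sum_i\psi_i)>0$, and $|G|/n$ converges in probability to a limit above $1-\varepsilon$.*

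*(b) Let $\alpha<1$, and let $I_n$ be intervals computed from $A$, possibly with randomization. Suppose $\liminf_n\mathbf P(\mathbf E\psi_1\in I_n)\ge1-\alpha$ in every model of $\mathcal M$. Then in some model of $\mathcal M$, $\sqrt n\,|I_n|$ is not bounded in probability.*

*Proof.* See Appendix C. ∎

Coverage is required only model by model, not uniformly. A consistent variance estimator or bootstrap would, by LM's CLT, give valid intervals of length $O_p(n^{-1/2})$. Hence neither exists on $\mathcal M$.

In the construction, a small share of agents want at most one partner. Their part of the network is a matching, so it reveals only the number of matched pairs. Pairs in the same latent strategic neighborhood may coordinate on an equilibrium. As the game approaches the boundary of subcriticality, coordination makes the variance of the count arbitrarily large while its possible means barely move.

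## 4 Moments of the Giant Component

We now consider $\hat\mu=|G|^{-1}\sum_{i\in G}\psi_i$. Let $\mu_n(x)$ be the mean of $\psi_i$ for a node added to the Poisson model at position $x$, conditional on its belonging to $G$. The estimand is
$$\bar\mu_n=\frac1{|G|}\sum_{i\in G}\mu_n(X_i).$$
We call types *homogeneous* if $X_i$ is uniform and independent of $Z_i$. In that case we may instead use the nonrandom estimand $\mu_n^*=\mathbf E[\sum_{i\in G}\psi_i]/\mathbf E|G|$.

### 4.1 Endogenous Weights

Nearby members of $G$ are joined by short paths, so one might try a HAC estimator with weights $(1-\ell(i,j)/h)_+$. The next example, which is only motivation, shows the problem with this.

**Example 2.** A *leaf* is a node of degree one. Let $\psi_i$ be the number of leaves adjacent to $i$, minus one if $i$ is itself a leaf. Then $\hat\mu=0$ identically, so its variance is zero. A leaf is one step farther than its neighbor from every other node. For integer $h\ge1$ and $|G|\ge3$, this gives
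$$\sum_{i,j\in G}\Big(1-\frac{\ell(i,j)}h\Big)_+\psi_i\psi_j=\frac{2\,\#\{\text{leaves}\}+\#\{\text{ordered pairs of leaves at path distance }h+1\}}h,$$
where the counts are over $G$. If each node has on the order of $h^{d-1}$ leaves at that distance, the HAC estimate of $|G|\,\mathrm{Var}(\hat\mu)$ is of order $h^{d-2}$ and does not tend to zero.

### 4.2 The Standard Error

For $j\ge1$, define matrices indexed by $G$:
$$P_j(u,v)=\frac{(1-\ell(u,v)/2^j)_+}{\sum_{z\in G}(1-\ell(z,v)/2^j)_+},\qquad Q_k=P_kP_{k-1}\cdots P_1.$$
The *columns* of $P_j$ sum to one, so $P_j$ redistributes a vector without changing its total. Given an integer $k$, let
$$\hat\mu_u=\frac{\sum_vQ_{2k}(u,v)\psi_v}{\sum_vQ_{2k}(u,v)},\qquad t_u=\frac{\sum_vQ_k(u,v)(\psi_v-\hat\mu_u)}{\big(\sum_vQ_k(u,v)^2\big)^{1/2}},\qquad \mathrm{se}=\frac1{|G|}\Big(\sum_{u\in G}t_u^2\Big)^{1/2}.$$
Thus $t_u$ is a normalized sum over a neighborhood of $u$, centered at the mean over a much larger neighborhood.

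### 4.3 Main Result

**Theorem 2.** *Suppose Assumptions 1–4 hold, and let $k=k_n\to\infty$ with $k_n=o(\log n)$. There are constants $\bar\gamma>0$ and $\sigma^2\in[0,\infty)$ such that $|G|/n\to\bar\gamma$ and $n\,\mathrm{se}^2\to\sigma^2$ in probability, in both the Poisson and fixed-size models. If $\sigma^2>0$, the following also hold.*

*(a) In the Poisson model, $(\hat\mu-\bar\mu_n)/\mathrm{se}\xrightarrow{d}\mathcal N(0,1)$.*

*(b) In the fixed-size model, $(\hat\mu-\bar\mu_n)/\mathrm{se}$ is tight, and each of its subsequential limits is $\mathcal N(0,v)$ for some $v\in[0,1]$.*

*(c) If types are homogeneous, (a) and (b) hold with $\mu_n^*$ in place of $\bar\mu_n$.*

*Proof.* See Appendix B. ∎

When $\sigma^2>0$, the interval $\hat\mu\pm z_{1-\alpha/2}\,\mathrm{se}$ therefore has length of order $n^{-1/2}$ and limiting coverage at least $1-\alpha$. Equality holds in the Poisson model. The proof uses $\lambda$ only through its invariance properties and Assumptions 2 and 3, so it also applies to other solution concepts.

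### 4.4 Outline of Proof

**Step 1.** Near any position, the network resembles a stationary network on $\mathbb R^d$. In that network, path distances of order $h=2^k$ fluctuate by at most $h^{2/3}$. The last $\sqrt k$ factors of $Q_k$ are therefore close to convolution with a nonrandom function of the latent positions, with relative error about $h^{-1/4}$.

**Step 2.** This error would be too large if it acted on the raw statistics, since we need relative precision $h^{-d/2}$. It acts instead on statistics that the earlier factors have already smoothed. We show by induction that $j$ steps reduce the centered statistics to size $2^{-jd/2}$, up to a power of $j$. The earlier steps introduce no bias because they preserve totals. They add little variance because they move mass over distances much shorter than $h$.

**Step 3.** It follows that $t_u$ is close in mean square to a sum whose weights are a nonrandom function of the latent positions. Its second moment converges to the long-run variance per node. A CLT and a comparison of the Poisson and fixed-size models complete the proof.

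### 4.5 Related Literature

The result closest to Theorem 1 that we know is Kojevnikov and Song (2023). They prove impossibility results for inference on a mean when dependence within a large cluster is unknown. Theorem 1 shows that a similar obstacle arises within LM's primitive conditions, even though the entire network is observed.

Several ingredients of Theorem 2 are familiar. Step 1 adapts Talagrand's (1995) argument for first-passage percolation; see Antal and Pisztora (1996) and Garet and Marchand (2010) for path distances in percolation. Lemma A.1 is a renormalization of the kind used by Drewitz, Ráth and Sapozhnikov (2014). The comparison of the two sampling models follows Penrose (2003) and LM.

Step 2 draws on ideas from quantitative homogenization. There, Gloria, Neukamm and Otto (2015) obtain CLT-scale decay under smoothing in a random environment, and Armstrong, Kuusi and Mourrat (2017) improve rough estimates scale by scale. Klatt, Last, Lotz and Yogeshwaran (2025) study when transporting a stationary random measure preserves its asymptotic variance. Our contribution is the estimator and the induction in Lemma B.3, which recover that variance without the positions.

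## 5 Conclusion

With latent positions, LM's assumptions do not permit $\sqrt n$ inference on the average degree of the entire network. Under the conditions of Theorem 2, such inference is possible for averages over the giant component.

Three questions remain. We have verified Assumption 3 only at high density, and we do not know whether it holds whenever a giant component exists in Example 1. We do not know whether the conservativeness in the fixed-size model can be removed. Finally, our results are asymptotic and give no finite-sample guidance on the choice of $k$.

## Appendix A. Connectivity

We repeatedly use the Mecke formula (Last and Penrose, 2017, Theorem 4.1). It expresses the expectation of a sum over Poisson points as the integral, against the intensity, of the expectation for an added point.

**Lemma A.1.** *Under Assumptions 1–3, there are $s_0\ge1$ and $C,\eta'>0$ such that $p(s_j)\le C\exp(-s_j^{\eta'})$ for $s_j=100^js_0$ and all $j\ge0$.*

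*Proof.* Let $S=100s$, $1/r_n\ge10S$ and $u\in W_n$. Call the points of $s\mathbb Z^d\cap W_n\cap B(u,4.5S)$ *sites*. They form a box with at least 450 sites per side. A site $y$ is *bad* if $\mathcal U(y,s)$ fails. Let $E$ be the event that every node in $B(u,5S)$ is $s$-stable. Then $\mathbf P(E^c)\le e(s):=Cs^d\exp(-s^\eta)$.

Suppose that $E$ holds and any two bad sites are within $12s$ of each other. We claim that $\mathcal U(u,S)$ holds. Remove a cube of side $24s$ containing all bad sites. Since $d\ge2$, the remaining sites are connected by nearest-neighbor steps. Hence the $s$-reaching nodes within distance $s$ of these sites are all joined inside $B(u,5S)$. This set of nodes meets $B(u,S)$ and has diameter above $2S$, which gives condition 1.

For condition 2, take an $S$-reaching node $i$ in $B(u,3S)$. Follow a path from $i$ to the first node $j$ with $|x_i-x_j|\ge S$. On $E$, this path stays in $B(u,4S+s)$. Both $i$ and $j$ are $s$-reaching and lie within $s$ of a site, and these two sites cannot both have been removed. So $i$ is joined to the set above inside $B(u,5S)$, proving the claim.

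On $E$, the event $\mathcal U(y,s)$ can be evaluated from the sets $\mathcal N_i(s)$ with $x_i\in B(y,5s)$. These depend only on primitives in $B(y,6s)$, so the evaluations are independent for sites more than $12s$ apart. Therefore
$$p(100s)\le e(s)+C(p(s)+e(s))^2\le C_1\big(p(s)^2+e(s)\big).\tag{A.1}$$

Fix $a\in(1,\min\{2,100^\eta\})$ and $\epsilon\in(0,1/2]$. By Assumption 3, we can choose $s_0$ so large that $C_1p(s_0)\le\epsilon/2$ and $C_1^2e(s_j)\le(\epsilon/2)2^{-a^{j+1}}$ for all $j$. Induction on (A.1) gives
$$C_1p(s_j)\le\epsilon\,2^{-a^j},\tag{A.2}$$
which implies the lemma. ∎

From now on we decrease $\eta$ so that $\eta\le\min\{\eta',1\}$. For $x\in(0,1)^d$, let *model $x$* consist of a Poisson process of scaled positions and attributes with intensity $\kappa\,du\,\nu_x(dz)$, where $u$ ranges over all of $\mathbb R^d$, together with i.i.d. shocks.

**Lemma A.2.** *Suppose Assumptions 1–3 hold. In model $x$, the sets $\mathcal N_i(b)$ are almost surely constant for large integer $b$. Their limits define a stationary undirected network that satisfies the bounds of Assumption 2 and Lemma A.1, uniformly in $x$. This network has a unique infinite component $G$. With probability at least $1-201\sum_{j\ge m}p(s_j)$, every $s_m$-reaching node in $\square_0$ belongs to $G$. The intensity $\gamma(x)=\mathbf E|G\cap\square_0|$ is bounded away from zero.*

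*Proof.* Suppose $B(x/r_n,R)\subseteq W_n$. Compare the primitives of the Poisson model in this ball, recentered at the origin, with those of model $x$ in $B(0,R)$. By Assumption 1, their total variation distance is at most
$$CR^d(r_nR)^\beta.\tag{A.3}$$
Probability bounds for events that depend on a bounded region thus pass to model $x$ as $n\to\infty$.

In particular, an added node has $\mathcal N_i(b)\ne\mathcal N_i(b')$ with probability at most $C\exp(-b^\eta)$ for each $b'\ge b$. The probability that $j\in\mathcal N_i(b)$ but $i\notin\mathcal N_j(b)$, for some $i$ in $\square_0$ and some $j$, is at most $Cb^d\exp(-b^\eta)$. The Borel–Cantelli lemma now yields the network, and translation invariance of $\lambda$ makes it stationary. Evaluating $\mathcal U(0,s)$ from the sets $\mathcal N_i(b)$ and letting $b\to\infty$ shows that it fails with probability at most $p(s)$.

Suppose $\mathcal U(y,s_j)$ holds for $y=0,s_je_1,\dots,200s_je_1$, where $e_1$ is a coordinate vector. Then every $s_j$-reaching node in $\square_0$ is $s_{j+1}$-reaching. A union bound over $j\ge m$ gives the stated probability. Almost surely $\mathcal U(0,s_j)$ holds for all large $j$, which gives uniqueness. Finally, the probability that $B(0,s_m)$ contains a node of $G$ tends to one uniformly in $x$. This gives existence and the lower bound on $\gamma(x)$. ∎

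**Proof of Proposition 1.** (a) LM define the strategic neighborhood $C_i^+$ as the component of $i$ in $M\setminus\Pi$, together with the $\Pi$-neighbors of its members. It contains all neighbors of $i$. Their Lemma SA.2.8 implies that, for a node of any type added to the Poisson model, $C_i^+$ lies in $B(x_i,b)$ with probability at least $1-Ce^{-c\sqrt b}$.

On that event, $C_i^+$ is also a strategic neighborhood of the model restricted to the ball. By decentralized selection, both models select on $C_i^+$ the network that its members would select alone. Hence $i$ is $b$-stable.

(b) Repeat the proof of Lemma A.1, now requiring $\mathcal U(u,s)$ to hold for *every* network between $\Pi$ and $M$. Replace $E$ by the event that no link of $M$ with an endpoint in $B(u,5S)$ is longer than $s$. The deterministic claim applies to each such network, and on $E$ the new events are again determined within $B(y,6s)$. So (A.1) holds with $e(s)=C\kappa^2s^de^{-cs}$.

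Take $s_0=\kappa$. Tile $W_n$ with congruent cubic cells whose side is bounded above and below by constants, small enough that two adjacent cells have diameter at most $\delta_0$. An Erdős–Rényi graph with $m$ nodes and link probability $p_0$ is disconnected with probability at most $Ce^{-cm}$. So, except with probability $Ce^{-c\kappa}$, two adjacent cells are both nonempty and $\Pi$ is connected on their union.

If this holds for all adjacent cells meeting $B(u,3s_0)$, then all nodes in those cells are $s_0$-reaching and are joined inside $B(u,5s_0)$. Thus $p(s_0)\le C\kappa^de^{-c\kappa}$. For any $\epsilon\in(0,1/2]$, (A.2) follows once $\kappa$ is large. ∎

## Appendix B. Theorem 2

### B.1 Conventions

Until §B.4 we work in model $x$ and identify nodes with their scaled positions. All bounds are uniform in $x$. Let $h=2^k$ with $k$ large. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(h^{-q})$ for every $q$. The letter $L$ denotes a quantity of the form $C(\log h)^C$, which may change from line to line.

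Let $b$ be the smallest $s_j$ above $(\log h)^{2/\eta}$. By Lemma A.2 and a union bound, the following holds w.o.p. throughout $B(0,h^2)$:

> **(R)** Every node is $b$-stable. Every unit lattice cube contains at most $b$ nodes. The event $\mathcal U(y,b)$ holds for all $y\in b\mathbb Z^d$. The nodes of $G$ are exactly the $b$-reaching nodes.

Under (R), within $B(0,h^2/2)$, links have length at most $b$, $|\psi_u|\le L$, and every point is within $2b$ of $G$. Chaining the events $\mathcal U(y,b)$ gives
$$\ell(u,v)\le L(1+|u-v|),\qquad u,v\in G.\tag{B.1}$$

Let $A^b$ link $i$ and $j$ when $j\in\mathcal N_i(b)$ and $i\in\mathcal N_j(b)$. To *localize* a quantity is to compute it from $A^b$, with the $b$-reaching nodes in place of $G$, and to truncate it at the bound it satisfies under (R). W.o.p. this changes nothing. A quantity that involves nodes within path distance $t\ge1$ of $u$ depends, after localization, only on primitives in $B(u,Lt)$.

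Applying (R) with larger values of $h$ shows that every moment of the sums used below is bounded by a power of $h$. By Hölder's inequality, exceptional events therefore contribute $O(h^{-q})$ to $L^2$ norms. We omit these contributions.

We often use one variance bound. Suppose each of $J$ random variables has $L^2$ norm at most $a$ and is independent of all but at most $J'$ of them. Then
$$\text{their sum has variance at most }JJ'a^2.\tag{B.2}$$

A *bump* is an even function $\varphi:\mathbb R^d\to[0,1]$ that vanishes outside $B(0,hL)$ and satisfies
$$|\varphi(u)-\varphi(v)|\le L(1+|u-v|)/h,\qquad\int\varphi\ge h^d/L.$$
By Cauchy–Schwarz, $\|\varphi\|^2:=\int\varphi^2$ lies between $h^d/L$ and $Lh^d$.

### B.2 Path Distances

We use the following consequence of Talagrand (1995, Theorem 4.1.1). Let $E$ and $E'$ be events in a product probability space. Suppose each $\omega\in E$ has a set of at most $J$ coordinates such that every $\omega'\in E'$ differs from $\omega$ in at least $r$ of them. Then $\mathbf P(E)\mathbf P(E')\le\exp(-r^2/(4J))$.

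**Lemma B.1.** *There is a nonrandom bump $g_k$ such that, w.o.p., for all $u,v\in G\cap B(0,h^{3/2})$,*
$$\big|(1-\ell(u,v)/h)_+-g_k(u-v)\big|\le4h^{-1/3}.$$

*Proof.* For $u,v\in\mathbb R^d$, let $T(u,v)$ be the path distance between the nodes of $G$ nearest to $u$ and $v$. Set $g_k(u)=\mathbf E(1-T(0,u)/h)_+$ for $|u|\le2hb$, and $g_k(u)=0$ otherwise. Under (R), $T(0,u)>h$ when $3hb/2\le|u|\le4hb$, so the cutoff has a negligible effect. Stationarity makes $g_k$ even, and (B.1) gives the continuity bound. Together with $g_k(0)=1$, this gives the bound on the integral.

Now fix $u,v\in B(0,2h^{3/2})$ with $|u-v|\le4hb$. Represent the primitives by independent coordinates, one for each unit lattice cube. A coordinate lists the nodes of its cube. It also holds arrays of shocks, indexed by ranks within cubes, for pairs whose other node lies in the same or a lexicographically later cube.

Let $T^b$ be the version of $T(u,v)$ computed from $A^b$ and its $b$-reaching nodes. Let $\Omega_0$ be the event that, throughout $B(0,h^2/2)$, unit cubes contain at most $b$ nodes and $A^b$ satisfies all the events $\mathcal U(y,b)$. W.o.p., $\Omega_0$ holds and $T^b=T(u,v)$. On $\Omega_0$, (B.1) holds for the $b$-reaching nodes of $A^b$.

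Take $\omega\in\Omega_0$ and a path attaining $T^b(\omega)$. It has at most $Lh$ nodes, all of them $b$-reaching. Let $I$ be the set of cubes within distance $4b$ of these nodes, so $|I|\le Lh$. Suppose $\omega'\in\Omega_0$ differs from $\omega$ on $r$ cubes of $I$. Call a node of the path *intact* if no cube within $4b$ of it has changed. At most $Lr$ nodes are not intact.

In $\omega'$, intact nodes are still $b$-reaching, and links of the path between intact nodes are still present. A run of $g\ge1$ other nodes spans a distance of at most $(g+1)b$. By (B.1), it can be replaced by a path of length at most $Lg$ in $\omega'$. Reconnecting the two endpoints in the same way gives $T^b(\omega')\le T^b(\omega)+L(1+r)$.

Talagrand's inequality now yields, for every $t$,
$$\mathbf P(\Omega_0,\,T^b\le t)\;\mathbf P(\Omega_0,\,T^b\ge t+h^{2/3})\le\exp(-h^{1/3}/L).$$
So $T(u,v)$ is within $h^{2/3}$ of its median w.o.p., and $(1-T(u,v)/h)_+$ is within $3h^{-1/3}$ of its mean. Take a union bound over lattice points $u,v$, and pass to nodes using (B.1). For nodes more than $3hb$ apart, both terms in the statement vanish. ∎

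Let $m=\lfloor\sqrt k\rfloor$ and $l=k-m$. Note that $L2^{-m}\to0$ and $2^m=h^{o(1)}$. Write $\gamma=\gamma(x)$ and define
$$\bar g_j=g_j\Big/\!\int g_j,\qquad c_k=\gamma\int g_k,\qquad\varphi_k=g_k*\bar g_{k-1}*\cdots*\bar g_{l+1}.$$
Convolution with a probability density preserves the continuity bound and the integral, and the radii of the supports sum to at most $4hb$. Hence $\varphi_k$ and its partial convolutions starting from $g_k$ are bumps.

**Lemma B.2.** *W.o.p., for all $u\in G\cap\square_0$ and $v\in G$,*
$$c_k(P_k\cdots P_{l+1})(u,v)=\varphi_k(v)+O(h^{-1/4}),\tag{B.3}$$
*where all terms vanish if $|v|>hL$. Moreover, w.o.p.,*
$$\sum_vQ_k(u,v)=1+O(L2^{-m}),\qquad c_k^2\sum_vQ_k(u,v)^2=\gamma\|\varphi_k\|^2\big(1+O(L2^{-m})\big).\tag{B.4}$$

*Proof.* Let $l<j\le k$, and let $F:\mathbb R^d\to[0,1]$ be nonrandom and supported in a ball of radius $2^jL$. Then, w.o.p.,
$$\Big|\sum_{z\in G}F(z)-\gamma\int F\Big|\le2^{j(d-1/3)}.\tag{B.5}$$
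Indeed, after localization the contributions of the unit cubes are bounded by $L$. They split into at most $L$ families of independent variables, and Hoeffding's inequality applies to each family.

Apply (B.5) to $F(z)=\varphi(z)g_j(z-v)$, where $\varphi$ is either the constant one or a partial convolution, and $v$ ranges over lattice points in $B(0,hL)$. The continuity bound extends the estimate to all $v$ in that ball. By Lemma B.1, the denominator of $P_j(\cdot,v)$ then equals $c_j(1+O(L2^{-j/3}))$, and
$$c_kP_k(u,z)=g_k(z)+O(Lh^{-1/3}),\qquad\sum_z\varphi(z)P_j(z,v)=(\varphi*\bar g_j)(v)+O(L2^{-j/3}).$$
Multiplying a row vector by $P_j$ averages its entries, so it does not increase a uniform error. The errors from $j=k,\dots,l+1$ thus add to at most $mL2^{-l/3}\le h^{-1/4}$. This proves (B.3). The claim about supports holds because links have length at most $b$.

Column $v$ of $Q_l$ is a probability vector supported within distance $2^{l+1}b$ of $v$. Hence $c_kQ_k(u,v)=\varphi_k(v)+O(L2^{-m})$. Sum this expression and its square over the at most $Lh^d$ relevant nodes. Applying (B.5) to $\varphi_k$ and $\varphi_k^2$, and using $\gamma\int\varphi_k=c_k$, gives (B.4). ∎

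### B.3 Induction over Scales

Let $\mu(x)=\gamma^{-1}\mathbf E\sum_{u\in G\cap\square_0}\psi_u$. For $u\in G$, let $Y_0(u)=\psi_u-\mu(x)$, and let $Y_j=Q_jY_0$. Define
$$a_j=2^{jd/2}\Big\|\sum_{u\in G\cap\square_0}|Y_j(u)|\Big\|_2,\qquad S_k=\sum_{v\in G}\varphi_k(v)Y_0(v).$$
The sum $S_k$ is one that a researcher could form if positions and $\mu(x)$ were known.

**Lemma B.3.** *We have $a_k\le L$ and*
$$\Big\|\max_{u\in G\cap\square_0}|c_kY_k(u)-S_k|\Big\|_2\le L2^{-m}h^{d/2}.$$

*Proof.* Let $a^*=\max\{1,a_0,\dots,a_{k-1}\}$, which is finite. Write $\langle\varphi,Y\rangle=\sum_{v\in G}\varphi(v)Y(v)$.

*Means.* By stationarity,
$$\mathbf E\sum_{u\in G\cap\square_0}\ \sum_{v\in G\cap\square_y}P_j(u,v)Y_{j-1}(v)=\mathbf E\sum_{u\in G\cap\square_{-y}}\ \sum_{v\in G\cap\square_0}P_j(u,v)Y_{j-1}(v).$$
Sum over $y\in\mathbb Z^d$, which is justified by absolute convergence. Since the columns of $P_j$ sum to one, $Y_j$ and $Y_{j-1}$ have the same expected total on $\square_0$. That total is zero for $Y_0$. The mean measure of $Y_j$ is translation invariant, so it vanishes. Hence $\mathbf E\langle\varphi_k,Y_j\rangle=0$ for all $j$.

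*The first $l$ steps.* For $1\le j\le l$,
$$\langle\varphi_k,Y_j-Y_{j-1}\rangle=\sum_{v\in G}Y_{j-1}(v)\sum_zP_j(z,v)\big(\varphi_k(z)-\varphi_k(v)\big).$$
Under (R), the inner sum is at most $L2^{j-k}$ in absolute value and vanishes for $|v|>hL$. Group the terms by the unit cube containing $v$, and localize. There are at most $Lh^d$ groups. Each has $L^2$ norm at most $L2^{j-k}2^{-jd/2}a^*$ and is independent of all but $L2^{jd}$ groups. The total has mean zero, so by (B.2) its $L^2$ norm is at most $L2^{j-k}h^{d/2}a^*$. Summing over $j\le l$ gives
$$\|\langle\varphi_k,Y_l\rangle-S_k\|_2\le L2^{-m}h^{d/2}a^*.\tag{B.6}$$

*The last $m$ steps.* By (B.3), w.o.p.,
$$\max_{u\in G\cap\square_0}|c_kY_k(u)-\langle\varphi_k,Y_l\rangle|\le Ch^{-1/4}\sum_{v\in G\cap B(0,hL)}|Y_l(v)|.$$
By Minkowski's inequality and stationarity, the right side has $L^2$ norm at most
$$Lh^{d-1/4}2^{-ld/2}a^*=Lh^{d/2}\,h^{-1/4}2^{md/2}a^*\le L2^{-m}h^{d/2}a^*.$$
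Together with (B.6), this gives
$$\Big\|\max_{u\in G\cap\square_0}|c_kY_k(u)-S_k|\Big\|_2\le L2^{-m}h^{d/2}a^*.\tag{B.7}$$

*Closing the induction.* By (B.2), $\|S_k\|_2\le Lh^{d/2}$. Also $c_k\ge h^d/L$, and $|G\cap\square_0|\le L$ w.o.p. So (B.7) implies
$$a_k\le Ck^C(1+2^{-m}a^*),$$
with $C$ independent of $k$ and $x$. Beyond some $k_0$, the right side is at most $Ck^C+a^*/2$. By induction, $a_k\le\max\{1,a_0,\dots,a_{k_0},2Ck^C\}$ for all $k$. Thus $a^*\le L$, and (B.7) completes the proof. ∎

Let $\xi_y=\sum_{u\in G\cap\square_y}Y_0(u)$. Localizing with $h$ of order $|y|$ shows that $\mathrm{Cov}(\xi_0,\xi_y)=O(|y|^{-q})$ for every $q$. The long-run variance per unit volume,
$$\tau(x)=\sum_{y\in\mathbb Z^d}\mathrm{Cov}(\xi_0,\xi_y),$$
is therefore bounded and nonnegative.

**Lemma B.4.** *As $k\to\infty$, $\mathbf E\sum_{u\in G\cap\square_0}t_u^2\to\tau(x)$ uniformly in $x$.*

*Proof.* The numerator of $t_u$ equals
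$$Y_k(u)-Y_{2k}(u)\,\frac{\sum_vQ_k(u,v)}{\sum_vQ_{2k}(u,v)}.$$
By (B.4) and the bound $a_{2k}\le L$, the maximum of the second term over $G\cap\square_0$ has $L^2$ norm at most $Lh^{-d}$. The denominator of $t_u$ is at least $h^{-d/2}/L$ w.o.p. Lemma B.3 and (B.4) then give
$$\Big\|\max_{u\in G\cap\square_0}\Big|t_u-\frac{S_k}{\sqrt\gamma\,\|\varphi_k\|}\Big|\Big\|_2\le L2^{-m}.$$
Hence the expectation in the statement equals $\mathbf E[|G\cap\square_0|\,S_k^2]/(\gamma\|\varphi_k\|^2)+o(1)$.

After localization, deleting the terms of $S_k$ within distance $L$ of the origin changes it by at most $L$ and makes it independent of $|G\cap\square_0|$. The expectation is therefore $\mathbf ES_k^2/\|\varphi_k\|^2+o(1)$.

By (B.2), $\|S_k-\sum_y\varphi_k(y)\xi_y\|_2\le Lh^{d/2-1}$. The continuity bound and the decay of the covariances give
$$\mathrm{Var}\Big(\sum_y\varphi_k(y)\xi_y\Big)=\tau(x)\|\varphi_k\|^2+O(Lh^{d-1}).$$
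The result follows from $\|\varphi_k\|^2\ge h^d/L$. ∎

### B.4 Proof of Theorem 2

We return to the finite network. From here on, $b$, $L$ and "w.o.p." are defined with $n$ in place of $h$.

In the Poisson model, the first three statements of (R) hold throughout $W_n$ w.o.p. They imply that the $b$-reaching nodes form a single component with at least $n/L$ nodes, while every other component has at most $L$ nodes. So the fourth statement holds too, with $G$ the largest component. The fixed-size model is the Poisson model conditioned on $N=n$, an event of probability at least $c/\sqrt n$. Events that hold w.o.p. in the Poisson model thus do so in both.

Let $\bar\gamma=\kappa^{-1}\int\gamma(x)\,dx$, $\bar\tau=\kappa^{-1}\int\tau(x)\,dx$, and $\sigma^2=\bar\tau/\bar\gamma^2$, with integrals over $[0,1]^d$.

**Consistency.** Consider the Poisson model. After localization, $\sum_{u\in G\cap\square_y}t_u^2$ is bounded by $n^{o(1)}$. It depends only on primitives within distance $L4^k=n^{o(1)}$ of $y$.

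For cubes farther than this from the boundary, (A.3) shows that its mean is within $n^{-\beta/d+o(1)}$ of the corresponding mean in model $x$, for every $x\in r_n\square_y$. There are at most $n^{1-1/d+o(1)}$ other cubes. Since $W_n$ has volume $n/\kappa$, Lemma B.4 shows that the total has mean $n\bar\tau+o(n)$. By (B.2), its variance is at most $n^{1+o(1)}$.

Thus $n^{-1}\sum_ut_u^2$ deviates from $\bar\tau$ by more than any fixed amount with probability at most $n^{-1+o(1)}$. This still tends to zero after conditioning on $N=n$. The same argument gives $|G|/n\to\bar\gamma$, and so $n\,\mathrm{se}^2\to\sigma^2$.

**Part (a).** Let $F=\sum_{i\in G}(\psi_i-\mu_n(X_i))$, so that
$$(\hat\mu-\bar\mu_n)/\mathrm{se}=F\Big/\Big(\sum_ut_u^2\Big)^{1/2}.$$
We use three properties of the centering.

First, $\mathbf EF=0$ by the Mecke formula.

Second, $|\mu_n(X_i)|\le L$ for all $i\in G$ w.o.p. Indeed, Assumptions 2 and 4 give $\mathbf E\sum_i|\psi_i|^q\le n(Cq)^{Cq}$ for all $q\ge1$. By Jensen's inequality, $\mathbf E\sum_{i\in G}|\mu_n(X_i)|^q$ obeys the same bound. Apply Markov's inequality with $q=\log n$.

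Third, w.o.p., $\mu_n(X_i)=\mu(x)+O(n^{-c})$ whenever $x/r_n$ is within distance $L$ of $x_i$ and outside a boundary layer of polylogarithmic width. To see this, write $\mu_n$ as the ratio of the expectations of $\psi_i\mathbf 1\{i\in G\}$ and $\mathbf 1\{i\in G\}$ for an added node. By the Mecke formula and Markov's inequality, localization changes these by at most $1/n$, except on a set of positions of measure $O(n^{-q})$ for every $q$. W.o.p. that set contains no node. Now apply (A.3), Assumption 1, and the lower bound on $\gamma(x)$.

Localize $F$ and group its terms by unit cubes. Each of the $O(n)$ groups is bounded by $L$ and depends on primitives within distance $L$. Outside the boundary layer, (A.3) and the third property show that covariances between groups are within $Ln^{-c}$ of those in model $x$. Hence $\mathrm{Var}(F)/n\to\bar\tau$.

We apply Chen and Shao (2004, Theorem 2.7). Consider $J$ centered summands with $L^3$ norms at most $\vartheta$, a dependency graph of degree at most $\Gamma$, and a sum of variance one. The Kolmogorov distance of the sum from the standard normal is at most $75\Gamma^{10}J\vartheta^3$. Here that bound is $O(L/\sqrt n)$. So $F/\sqrt n\xrightarrow{d}\mathcal N(0,\bar\tau)$, which proves (a).

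**Part (b).** Take an infinite sequence of nodes and hold $r_n$ fixed. Let $F_s$ be the localized version of $F$ computed from the first $s$ nodes. In it, set a node's term to zero if the ball on which the term depends contains more than $L$ nodes. W.o.p., $F_N$ and $F_n$ equal $F$ in the Poisson and fixed-size models, respectively. Adding a node changes $F_s$ by at most $L$, and the change depends only on primitives within distance $L$ of that node.

Apply the Efron–Stein inequality to $F_s-F_n$, taking as the $i$th coordinate the type of $i$ and its shocks with earlier nodes. Each of the $|s-n|$ nodes present in only one of the two models contributes at most $L$. A common node contributes only if it lies within distance $L$ of one of those nodes, which has probability at most $L|s-n|/n$. Hence $\mathrm{Var}(F_s-F_n)\le L|s-n|$.

Two added nodes interact only if they are within distance $L$ of each other. So the second differences of $s\mapsto\mathbf EF_s$ are at most $L/n$ in absolute value. With $\alpha_n=\mathbf E[F_{n+1}-F_n]$, we obtain
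$$\mathbf E\big(F_N-F_n-\alpha_n(N-n)\big)^2\le L\,\mathbf E|N-n|+Ln^{-2}\,\mathbf E(N-n)^4=o(n).$$
Since $F_n$ and $N$ are independent, it follows that $\mathbf EF_n=o(\sqrt n)$ and $\alpha_n^2\le\bar\tau+o(1)$.

Along any subsequence with $\alpha_n\to\alpha_\infty$, part (a) and independence give
$$\mathbf E e^{\mathrm itF_n/\sqrt n}\to\exp\big(-t^2(\bar\tau-\alpha_\infty^2)/2\big).$$
This proves (b), with $v=1-\alpha_\infty^2/\bar\tau$.

**Part (c).** With homogeneous types, $\mu(x)$ is a constant $\mu$. The version of $\mu_n^*$ defined in the Poisson model equals $\mu+O(n^{-c})$, because the boundary layer has volume at most $Ln^{1-1/d}$. It therefore has all three properties used above, and the proofs of (a) and (b) apply to it. Since $\mathbf EF_n=o(\sqrt n)$, the fixed-size version of $\mu_n^*$ differs from the Poisson version by $o(n^{-1/2})$. ∎

## Appendix C. Theorem 1

### C.1 The Models

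Positions are uniform and shocks are standard normal. Let $Z_i=(E_i,U_i)$, where $E_i\sim\text{Bernoulli}(\varepsilon/2)$ and $U_i\sim\mathcal U[0,1]$ are independent of each other and of $X_i$. Call $i$ a *pairing* node if $E_i=1$ and *ordinary* otherwise. Let $S_{ij}=E_iE_j\mathbf 1\{i\text{ or }j\text{ is linked to a third node}\}$. For positive parameters $c_0$, $R$ and $\theta$, let
$$V_{ij}=\begin{cases}\zeta_{ij}-\delta_{ij}+\theta S_{ij}&\text{if }E_i=E_j=0,\\ \zeta_{ij}-c_0-\delta_{ij}/R&\text{if }E_i=E_j=1\text{ and }S_{ij}=0,\\ -e^{-\zeta_{ij}}&\text{otherwise.}\end{cases}$$

Ordinary pairs always have $S_{ij}=0$, so their network does not depend on the parameters. The term $\theta S_{ij}$ is included only because LM's Assumption 9 requires every type to have some non-robust pairs. Ordinary and pairing nodes never link.

Let $D$ join pairing nodes for which $\zeta_{ij}>c_0+\delta_{ij}/R$. The equilibria among pairing nodes are exactly the maximal matchings of $D$, and their strategic neighborhoods are the components of $D$. Away from the boundary, the limiting expected degree of a pairing node in $D$ is
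$$\rho=\frac{\kappa\varepsilon}2\int\mathbf P(\zeta_{12}>c_0+\|u\|/R)\,du.$$
The norm in LM's subcriticality condition equals $(\rho^2+\rho_0^2)^{1/2}$, where $\rho_0$ is the corresponding expected number of non-robust pairs of an ordinary node. Since $\rho_0\to0$ as $\theta\to0$, the condition holds for any $\rho<1$ and small enough $\theta$.

For a component $C$ of $D$, let $t(C)$ and $t(C)+w(C)$ be the smallest and largest sizes of a maximal matching. Every size in between occurs, because augmenting a maximal matching along an augmenting path leaves it maximal. Let $U_C$ be the label $U_i$ of the member of $C$ whose position is lexicographically first. For $p\in(0,1)$, define two mechanisms.

- The *coordinated* mechanism selects a maximal matching of size $t(C)+w(C)\mathbf 1\{U_C<p\}$.
- The *independent* mechanism uses $U_C$ to select one of size $t(C)+\text{Binomial}(w(C),p)$.

Ties are resolved by a fixed rule based on the lexicographic order of positions. Both mechanisms are decentralized and translation invariant. The supremum of $V$ over $(S_{ij},Z_i,Z_j)$ is an increasing bijection in $\zeta_{ij}$, and link probabilities have Gaussian tails. LM's Proposition A.1 gives their moment condition for the degree. Hence LM's Assumptions 1–9 hold, and Proposition 1(a) gives our Assumption 2.

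Apply Proposition 1(b) to the ordinary nodes, with one value of $\kappa$ for all the games. A pairing node is $s$-reaching only if it has a link of length at least $s$, so Assumption 3 holds for the whole network.

As $\kappa\to\infty$, the proof of Proposition 1(b) shows two things for the ordinary network: $\sum_jp(s_j)\to0$, and all its nodes in a unit cube are $s_0$-reaching with probability tending to one. By Lemma A.2 and Cauchy–Schwarz, $\gamma/\kappa\to1-\varepsilon/2$. We fix $\kappa$ so large that $\gamma/\kappa>1-\varepsilon$. By Theorem 2, this is the limit of $|G|/n$.

**Lemma C.1.** *There is a sequence of these games, indexed by $j$, and there are integers $w_j$, such that as $n\to\infty$,*
$$\frac1n\sum_C\Big(t(C),\ w(C),\ \mathbf 1\{w(C)=1\},\ w(C)^2\mathbf 1\{w(C)\le w_j\}\Big)\to(a_j,b_j,e_j,v_j)$$
*in $L^1$. As $j\to\infty$, $v_j\to\infty$ and $(a_j,b_j,e_j)\to(a,b,e)$ with $b,e>0$.*

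*Proof.* Fix a game with $\rho<1$. The $D$-component of a given pairing node converges in law to the component $C_0$ of an added node in the stationary model. Counting paths gives $\mathbf E|C_0|\le1/(1-\rho)$, and the same bound holds for finite $n$. The components of two given nodes are asymptotically independent, as in Penrose and Yukich (2003). So, for any function $\phi$ of the isomorphism class with $\phi(C)/|C|$ bounded,
$$n^{-1}\sum_C\phi(C)\to(\varepsilon/2)\,\mathbf E[\phi(C_0)/|C_0|]\quad\text{in }L^2.$$

Now let $c_0\to\infty$, adjusting $R$ to keep $\rho$ fixed. The largest link probability in $D$ tends to zero, so an exploration of any fixed number of nodes finds a cycle with vanishing probability. Thus $C_0$ converges in law to a Galton–Watson tree $\mathcal T_\rho$ with Poisson$(\rho)$ offspring.

The tree $\mathcal T_1$ is almost surely finite, so $\mathcal T_\rho\to\mathcal T_1$ in total variation as $\rho\uparrow1$. The first three limits therefore converge. They satisfy $b\ge e>0$, since a path on four nodes has $w=1$.

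It remains to show that $\mathbf E[w(\mathcal T_\rho)^2/|\mathcal T_\rho|]\to\infty$. Call a node *pivotal* if it and its descendants form a path on four nodes in which it is an inner node. These paths are disjoint. Take a maximal matching of the tree with the paths deleted, and add to it, in each path, either the middle link or both outer links. Every such choice covers the pivotal nodes and is maximal. So $w$ is at least the number of pivotal nodes.

For $\rho\ge1/2$, the expected number of pivotal nodes is at least $c\,\mathbf E|\mathcal T_\rho|$. By Cauchy–Schwarz,
$$\mathbf E\frac{w(\mathcal T_\rho)^2}{|\mathcal T_\rho|}\ge\frac{(\mathbf Ew(\mathcal T_\rho))^2}{\mathbf E|\mathcal T_\rho|}\ge\frac{c^2}{1-\rho}.$$
Take $\rho_j\uparrow1$. For each $j$, choose first $w_j$ and then $c_0$ large enough. ∎

### C.2 Proof of Theorem 1

Let $\mathcal M$ consist of the games of Lemma C.1 with $e_j>e/2$, under both mechanisms and all $p\in(0,1)$. Let $T$ be the number of links between pairing nodes. Given all primitives other than the $U_i$, the variance of $T$ is at least $p(1-p)\#\{C:w(C)=1\}$. This gives the variance bound and completes part (a).

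For (b), let $O$ consist of the indicators $E_i$, the ordinary network, and independent auxiliary randomness. Its law is the same in all the models. By exchangeability, given $(O,T)$, the links between pairing nodes form a uniformly random matching of size $T$. That matching can be generated from the auxiliary randomness, so we may write $I_n=I_n(O,T)$. Let $\mathcal F$ be generated by $O$, the positions and $D$.

Fix $H>0$, and call an interval *long* if its length exceeds $H/\sqrt n$. Let $J_n$ be the set of integers in $[n(a+b/5),\,n(a+4b/5)]$, and define
$$q_n(H)=n^{-1}\,\mathbf E\,\#\{t\in J_n:I_n(O,t)\text{ is long}\}.$$
This quantity is the same in all the models.

**Coordination forces long intervals.** Take game $j$ with the coordinated mechanism, and draw $p$ uniformly from $[1/4,3/4]$. Fourier inversion gives
$$\mathbf P_p(T=t\mid\mathcal F)\le\frac1{2\pi}\int_{-\pi}^\pi\exp\Big(-\frac38\sum_C\sin^2\frac{u\,w(C)}2\Big)du.$$
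For $|u|\le\pi/w_j$, the sum is at least $(u/\pi)^2\sum_Cw(C)^2\mathbf 1\{w(C)\le w_j\}$. For the remaining $u$, the components with $w(C)=1$ make the integrand exponentially small in $n$. So, with probability tending to one, the right side is at most $C/\sqrt{nv_j}$ for an absolute constant $C$.

The estimand $\mathbf E_p\psi_1$ is affine in $p$, with slope tending to $2b_j$. For large $n$, an interval that is not long therefore covers it on a set of $p$ of measure at most $H/(b_j\sqrt n)$. Summing over the at most $n$ values of $t$ gives
$$\limsup_n\mathbf P(I_n\text{ covers and is not long})\le\frac{CH}{b_j\sqrt{v_j}}.$$
Choose $j$ so large that this is below $(1-\alpha)/2$. The conditional variance of $T$ given $(\mathcal F,p)$ is at most $\sum_C|C|^2=O_p(n)$. So for large $j$ we also have $T\in J_n$ with probability tending to one. By Fatou's lemma, limiting coverage averaged over $p$ is at least $1-\alpha$. Hence
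$$\liminf_n\mathbf P(I_n\text{ is long},\ T\in J_n)\ge(1-\alpha)/2.\tag{C.1}$$

As a function of $p$, $T$ jumps upward at the labels $U_C$ of the components with $w(C)\ge1$. The set $\{p:T=t\}$ is either empty or one of the spacings between these labels. Which spacing it is depends only on the order of the labels, and that order is independent of the spacings. With $p$ averaged out, it follows that
$$\mathbf P(T=t\mid\mathcal F)\le\frac2{1+\#\{C:w(C)\ge1\}}\le\frac4{ne},$$
where the second inequality holds with probability tending to one. Combining this with (C.1),
$$\liminf_nq_n(H)\ge(1-\alpha)e/8\qquad\text{for every }H.\tag{C.2}$$

**The same data arise in one fixed game.** Fix $j_0$ such that $a_{j_0}<a+b/5$ and $a_{j_0}+b_{j_0}>a+4b/5$. Use the independent mechanism, and draw $p$ uniformly from $(0,1)$. A binomial variable with a uniform success probability is uniform on its range. So, given $\mathcal F$, $T$ is uniform on the integers from $\sum_Ct(C)$ to $\sum_C(t(C)+w(C))$. This range has at most $n$ points and contains $J_n$ with probability tending to one. Therefore
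$$\int_0^1\mathbf P_p(\sqrt n\,|I_n|>H)\,dp\ge q_n(H)-o(1).$$

Suppose $\sqrt n\,|I_n|$ were bounded in probability for every $p$. By the reverse Fatou lemma and dominated convergence, the limit superior of the left side would tend to zero as $H\to\infty$. This contradicts (C.2). ∎
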